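# How Few Columns Can SALSA Sample? Tight Memory–Access Trade-offs for Sequential Leverage Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SALSA algorithm of Eshragh, Yerbury, Nazari, Roosta and Mahoney updates the leverage scores of a tall $m\times n$ matrix one column at a time, re-reading only a sample of the earlier columns in each step. We study how small this sample can be for any algorithm of this kind. For relative error $\varepsilon$ and condition number $\kappa$, let $\nu=\min\{n,\kappa^2/\varepsilon^2\}$. We prove unconditionally that an algorithm with $w\le c\nu$ bits of memory per row must re-read $\Omega(\nu/(1+\varepsilon^2w))$ columns per step on average, even if its least-squares problems are solved for free. Two algorithms attain this bound up to logarithmic factors, one for small memory and one for $\kappa\ge\varepsilon\sqrt n$. In particular, with nearly linear memory and $s$ columns per step, where $\kappa^2\ll s\ll n$, the optimal error is $\tilde\Theta(\kappa/\sqrt s)$. SALSA itself does not attain this rate: it needs $\Omega(n)$ column samples even when $\kappa<3$.

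## 1 Introduction

Leverage scores measure the influence of each row of a data matrix on a least-squares fit, and they supply the sampling distributions of randomized numerical linear algebra. In model selection, regressors are often added one at a time, and the scores are needed after every addition.

Eshragh et al. [1] proposed SALSA for this setting, extending the LSAR algorithm for autoregressive models [2]. An exact update touches every earlier column. SALSA touches only $s_2$ sampled columns and keeps one number per row. The experiments in [1] use $s_2\le10$, but the error bound stated there falls below $\varepsilon$ only when $s_2=\Omega((\kappa^2n/\varepsilon)^4)$. Could a better analysis, sampling rule or estimator justify a small $s_2$? We show that the polynomial dependence on $n$ can be removed, although only by changing the algorithm, and that a factor $\kappa^2/\varepsilon^2$ must remain.

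Our results are as follows.

- **(a)** On an explicit matrix with $\kappa<3$, SALSA underestimates half of the scores by a factor of at least $n/(2s_2)$.
- **(b)** Every sequential algorithm with $w\le c\nu$ bits per row re-reads $\Omega(\nu/(1+\varepsilon^2w))$ columns per step on average. This is the main result.
- **(c)** If individual entries may be read instead of whole columns, some step still reads $\Omega(m\nu/w)$ entries.
- **(d)** Two algorithms show that (b) and (c) are tight up to logarithmic factors for small memory, and that the whole trade-off in (b) is tight in this sense when $\kappa\ge\varepsilon\sqrt n$.

Section 2 gives the tools, the model and related work. Section 3 states the lower bounds, and Section 4 presents the matching algorithms. All proofs are in Appendix A.

#### Notation

The matrix $A$ has columns $a_1,\dots,a_n$, and $A_d$ consists of the first $d$ of them. We write $A(i,:)$ for a row, $x(i)$ for a component, and $[d]=\{1,\dots,d\}$. Unmarked norms are Euclidean or spectral. The class $\mathcal A$ consists of the $m\times n$ integer matrices of rank $n\geq 2$ with condition number at most $\kappa$ and entries of magnitude at most $m^{10}$. Throughout, $0<\varepsilon\le1$ and
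$$\nu:=\min\{n,\kappa^2/\varepsilon^2\}.$$
The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log m$.

## 2 Background

### 2.1 Leverage Scores and Sketching

The leverage scores of $A_d$ are $\ell_d(i)=A_d(i,:)(A_d^\top A_d)^{-1}A_d(i,:)^\top$. They depend only on the range of $A_d$. Hence, if $V$ is invertible and the singular values of $A_dV$ lie in $[\sigma_-,\sigma_+]$, then
$$\sigma_-^2\,\ell_d(i)\le\|A_d(i,:)V\|^2\le\sigma_+^2\,\ell_d(i).\tag{1}$$
In particular, for $A\in\mathcal A$, every nonzero score is at least $m^{-22}$.

A *CountSketch* $\Pi$ adds each row, with a random sign, to a uniformly random bucket, independently across rows [3]. With $O(n^2/\varepsilon^2)$ buckets, and with probability at least $0.99$, it satisfies $\|\Pi Ax\|=(1\pm\varepsilon/20)\|Ax\|$ for all $x$ [4, 5]. Let $v_1,\dots,v_n$ be the columns of the inverse of the triangular QR factor of $\Pi A$. As in randomized Gram–Schmidt [6], $v_j$ is supported on $[j]$ and depends only on $\Pi A_j$. On the event above, (1) gives
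$$\tilde\ell_d(i):=\sum_{j\le d}(A(i,:)v_j)^2=(1\pm\varepsilon/8)\,\ell_d(i)\quad\text{for all }i,d.\tag{2}$$

To estimate a product $A_df$ by column sampling [7], draw $t$ independent indices with probabilities $p_j=f(j)^2/\|f\|^2$ and average the vectors $a_jf(j)/p_j$. The result $Y$ satisfies
$$\mathbb EY=A_df,\qquad \operatorname{Var}Y(i)\le\|A_d(i,:)\|^2\|f\|^2/t.\tag{3}$$

### 2.2 Sequential Leverage-Score Algorithms

Let $r_d$ be the least-squares residual of $a_d$ against $A_{d-1}$. By [1, Theorem 1],
$$\ell_d(i)=\ell_{d-1}(i)+r_d(i)^2/\|r_d\|^2.\tag{4}$$
SALSA computes approximate regression coefficients $\hat\phi$ from $s_1$ sampled rows. Once more than $s_2$ earlier columns are present, it estimates $A_{d-1}\hat\phi$ by (3) with $t=s_2$. It then inserts the resulting residual into (4). The following model keeps only this pattern of access.

**Definition 1 (Sequential Algorithms).** A *sequential algorithm with $w$ bits per row and $B$ bits of advice* has a free random seed and a state of $mw$ bits, which it may organize in any way. Step $d=1,\dots,n$ has two parts.

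1. An oracle that sees the seed, the state and all of $A_d$ chooses a set $J_d\subseteq[d-1]$ and a string of $B$ bits.
2. The estimates $\hat\ell_d\in\mathbb R^m$ and the next state are computed from the seed, the state, the string, the set $J_d$, and the columns $a_j$ with $j\in J_d\cup\{d\}$.

The designer chooses both parts, and computation is unrestricted. The algorithm is *$\varepsilon$-accurate* if, for each $A\in\mathcal A$, each $d$ and each $i$,
$$\Pr\big(|\hat\ell_d(i)-\ell_d(i)|\le\varepsilon\,\ell_d(i)\big)\ge9/10.$$
Its *cost* is $\bar s:=\max_{A\in\mathcal A}\frac1n\,\mathbb E\sum_d|J_d|$.

With $b$-bit words, SALSA has $w=b$, $B=nb$ and $\bar s\le s_2$. The oracle performs the row sampling and sends $\hat\phi$, so this holds for every $s_1$.

### 2.3 Related Work

For a fixed matrix, sketching approximates all scores in nearly linear time [8, 4, 5]. Online scores have mostly been studied for arriving *rows* [9]. In that setting, Sharan, Gopalan and Wieder [10] prove space lower bounds linear in $n$, and Jiang, Peng and Weinstein [11] prove conditional lower bounds for dynamic regression. Van den Brand et al. [12] maintain scores under row reweighting by using sketches to detect large changes. For arriving columns, [1, 2] give only upper bounds, and we know of no published lower bound on the column sample size.

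The closest lower bounds concern data structures with read-only input and a small index. Chakraborty, Kamma and Larsen [13] show that Boolean matrix–vector multiplication in dimension $n$, with an index of $S\in[n,n^2/4]$ bits, needs $\Omega(n^3/S)$ probes. Garg et al. [14] give a general method based on the entropy of the answers to a sequence of queries. In our problem that entropy is small. The scores are nondecreasing in $d$, so valid answers for all $n$ steps fit into $\tilde O(m/\varepsilon)$ bits, which can be less than the memory.

We borrow several ideas. A union bound over memory states goes back to Borodin and Cook [15]. Finding one set of cells that serves many independent queries is the idea of cell sampling, as used in [16]. Lemma 4 is a list-size bound of the kind known for direct product codes [17]. Theorem 3 adapts the help-bits argument of [18, 13]. Algorithm 1 uses random-sign norm estimates [19] and the scheduling of [20], and Algorithm 2 follows the sketching ideas of [3, 12].

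## 3 Lower Bounds: Theoretical Results

### 3.1 A Hard Matrix for SALSA

The bound in [1, Theorem 4] contains a factor $d-1$. Our first result shows that, for SALSA, a polynomial dependence on the dimension cannot be avoided.

**Theorem 1 (SALSA Needs Linearly Many Columns).** *Let $n\ge4$ be a power of two that divides $m$. There is an $m\times n$ matrix with condition number $(3+\sqrt5)/2$ that has the following property. For all $s_1$ and all $s_2<n/2$, every run of SALSA whose reduced least-squares problems have unique solutions returns*
$$\hat\ell_n(i)\le\frac{2s_2}{n}\,\ell_n(i)$$
*on half of the rows.*

Uniqueness is presupposed by the formula that defines $\hat\phi$ in [1].

### 3.2 A Trade-off for All Sequential Algorithms

**Theorem 2 (Memory–Access Trade-off).** *Let $n,\kappa\ge C$, $\varepsilon\le c$, $m\ge Cn(n+B)$ and $1\le w\le c\nu$. Every $\varepsilon$-accurate sequential algorithm with $w$ bits per row and $B$ bits of advice has*
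$$\bar s\ \ge\ \frac{c\,\min\{n,\kappa^2/\varepsilon^2\}}{1+\varepsilon^2w}.$$

For example, if also $\kappa\ge\varepsilon\sqrt n$ and $w\le\varepsilon^{-2}$, then $\Omega(mn^2)$ entries are re-read in total. No sampling scheme then saves more than a constant factor in reads over the exact recursion (4).

The hard matrix begins with Gaussian columns $X$. Each later column is a random combination $X\phi$, perturbed by small random signs. A few random rows also receive a large known offset. Since (4) squares the residual, the offset turns a small sign into a relative change of order $\varepsilon$ in the score. An accurate algorithm must therefore separate those signs from $X\phi$.

The proof has two pigeonhole steps. The first shows that an algorithm that succeeds on a few random rows has information about the signs of all perturbed rows. The second finds one small set of columns that serves many nearly independent alternatives for $\phi$. The state is too small to help with all these alternatives at once.

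### 3.3 Access to Individual Entries

For the cost of a single step, whole-column access is not needed.

**Theorem 3 (Entrywise Access).** *Take the parameters of Theorem 2 with $B=0$. Consider an $\varepsilon$-accurate algorithm with a state of $mw$ bits that has no oracle, receives $a_d$ in step $d$, and may adaptively read any entries of $A_{d-1}$. For some $A\in\mathcal A$ and some $d$, it reads at least $cm\nu/w$ entries in expectation during step $d$.*

## 4 Matching Algorithms: Theoretical Results

Neither algorithm below uses advice, and both choose $J_d$ from their own state, their seed and $a_d$.

### 4.1 A Dyadic Procedure for Small Memory

SALSA adds up $n$ noisy increments. We instead estimate the increments of (2) over dyadic blocks, so that each output is a sum of $O(\log n)$ unbiased terms. A *block of level $j$* is an interval $(e-2^j,e]\subseteq[n]$ such that $2^j$ divides $e$.

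> **Algorithm 1 (Dyadic Scores).** Set $k_0=\lceil C\varepsilon^{-2}\log n\rceil$. For $d=1,\dots,n$:
>
> *Step 1.* Append $\Pi a_d$ to the sketch and compute $v_d$.
>
> *Step 2.* For each block $P$ that ends at $d$, schedule $k_0$ independent trials. A trial forms $f=\sum_{j\in P}\pm v_j$ with random signs. It computes two independent estimates $Y,Y'$ of $Af$ by (3), with $t=\lceil4\kappa^2\rceil|P|$, and returns their entrywise product. The estimate for $P$ is the average of its trials.
>
> *Step 3.* For each scheduled, unfinished block, carry out its next $2k_0\lceil4\kappa^2\rceil$ column reads.
>
> *Step 4.* Partition $[d]$ into finished blocks, using only the two most recent ones of each level. Output the sum of their estimates.

**Theorem 4 (Upper Bound for Small Memory).** *If $m\ge n^4$, there is an $\varepsilon$-accurate sequential algorithm with $O(\log^2m)$ bits per row that re-reads $O(\nu\log^2n)$ columns in every step.*

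### 4.2 A Restarting Procedure for Larger Memory

With more memory, a weighted sketch can replace the earlier columns until the scores have grown too much. Put $\lambda=m^{-22}$ and, for $d_0<d$, define
$$g_i=\frac{\tilde\ell_d(i)-\tilde\ell_{d_0}(i)}{\tilde\ell_{d_0}(i)+\lambda},\qquad\Psi(d_0,d)=\sum_i\min\{1,g_i/\varepsilon^2\}.$$

> **Algorithm 2 (Restarted Scores).** Set $k=\lfloor cmw/(n\log m)\rfloor$ and $\theta=10^{-5}$. Maintain $\Pi A_d$, a uniform i.i.d. sample of $\lceil Cn\log m\rceil$ rows, and a flag for each row that is still zero.
>
> A *restart* at time $d_0$ re-reads $A_{d_0}$ and stores $\tilde\ell_{d_0}$. It sets $D=\operatorname{diag}(D_i)$ with $D_i=\lceil(\tilde\ell_{d_0}(i)+\lambda)^{-1/2}\rceil$. It also draws a fresh CountSketch $F$ with $k$ buckets and stores $FDA_{d_0}$.
>
> Restart at time $0$. Then, for $d=1,\dots,n$, with $d_0$ the time of the latest restart:
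>
> *Step 1.* Append $FDa_d$, and estimate $\Psi(d_0,d)$ by $m$ times the average of its summand over the sampled rows.
>
> *Step 2.* If the estimate exceeds $\theta k$, restart at time $d$ and output $\tilde\ell_d$.
>
> *Step 3.* Otherwise output $0$ for zero rows. For any other row $i$, lying in bucket $b$, output
> $$\tilde\ell_{d_0}(i)+D_i^{-2}\sum_{d_0<j\le d}\big((FDAv_j)(b)\big)^2.$$

**Theorem 5 (Upper Bound for Larger Memory).** *If $m\ge n^4$ and $C\log m\le w\le n$, then for every $\kappa$ there is an $\varepsilon$-accurate sequential algorithm with $w$ bits per row and $\bar s=O\big(n\log^2m/(\varepsilon^2w)\big)$.*

### 4.3 The Optimal Cost

Theorems 2, 4 and 5 combine as follows.

**Corollary 1 (Tight Trade-off).** *Under the assumptions of Theorem 2, let $m\ge n^4$ and $w\ge C\log^2m$. If $w=\tilde O(\varepsilon^{-2})$ or $\kappa\ge\varepsilon\sqrt n$, the least possible cost is*
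$$\tilde\Theta\!\left(\frac{\min\{n,\kappa^2/\varepsilon^2\}}{1+\varepsilon^2w}\right).$$
*In particular, if $\kappa\ge\varepsilon\sqrt n$ and $w\ge\varepsilon^{-2}$, then the optimal total number $T$ of entries re-read with $S=mw$ bits of memory satisfies $TS=\tilde\Theta(m^2n^2/\varepsilon^2)$.*

**Remark 1 (Scope).** The lower bounds use the fact that $\hat\ell_d$ is produced before $a_{d+1}$ is seen, as it is in SALSA. They do not constrain offline methods such as [8]. Theorem 2 charges for whole columns, even sparse ones. For entrywise access we bound only the most expensive step. The optimal cost remains open when $\varepsilon^{-2}\ll w\ll\kappa^2/\varepsilon^2\ll n$. We have not optimized constants.

## Appendix A. Technical Lemmas and Proofs

### A.1 Proof of Theorem 1 (SALSA Needs Linearly Many Columns)

Let $N=n/2$, and let $H$ be an $N\times N$ orthogonal matrix with entries $\pm N^{-1/2}$. Let $q_1,\dots,q_n$ be the indicator vectors of disjoint sets of $m/n$ rows, and put
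$$A=(q_1\,|\cdots|\,q_n)\begin{pmatrix}I&H\\0&I\end{pmatrix}.$$
Its condition number is that of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, namely $(3+\sqrt5)/2$. All its leverage scores equal $n/m$.

Column $N+k$ is $\sum_{j\le N}H(j,k)q_j+q_{N+k}$, and all earlier columns vanish on the support of $q_{N+k}$. Thus $\hat\phi=(H(:,k),0)$ solves the reduced normal equations for every row sample, and the column sample is uniform on $[N]$. If index $j$ is drawn $c_j$ times, the estimated residual is
$$\hat r=\sum_{j\le N}\Big(\frac{Nc_j}{s_2}-1\Big)H(j,k)q_j-q_{N+k}.$$
Since $\sum_jc_j=s_2$,
$$\|\hat r\|^2=\frac mn\cdot\frac{N\sum_jc_j^2}{s_2^2}\ge\frac mn\cdot\frac N{s_2}.$$
Each row in the support of $q_{N+k}$ therefore gains at most $(n/m)(s_2/N)$ in this step. In every other step its estimated residual is zero. ∎

### A.2 Lemmas Common to Theorems 2 and 3

By taking the median of a constant number of copies, we may assume that each estimate fails with probability at most $10^{-3}$. This changes memory, advice and cost by constant factors. We extend the algorithm arbitrarily to all inputs, states and advice strings on which it is undefined. Put
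$$\alpha=\tfrac1{15},\qquad\eta=10^4\max\{\varepsilon,n^{-1/2}\},\qquad N_0=\Big\lfloor\min\Big\{\frac n2,\Big(\frac{\alpha\kappa}{6\eta}\Big)^2\Big\}\Big\rfloor .$$
Fix an integer $N\in[N_0/2,N_0]$, and let $\sigma=\alpha/(\eta\sqrt N)$. The assumptions give
$$N=\Theta(\nu),\qquad\eta\le\tfrac12,\qquad\eta^2N\ge10^4,\qquad\max\{6/\kappa,\ \alpha/\sqrt n\}\le\sigma\le1.$$

Given $W=(X\,|\,Z)\in\mathbb R^{(m-n)\times n}$ and a conformable matrix $\Phi$ with $\|\Phi\|\le1$, define
$$R=\begin{pmatrix}I&\Phi\\0&\sigma I\end{pmatrix},\qquad A=\operatorname{round}\begin{pmatrix}m^6\,WR\\m^8R\end{pmatrix},\tag{5}$$
where each entry is rounded to the nearest integer. Note that $WR=(X\,|\,X\Phi+\sigma Z)$. Call the instance *valid* if $\|W\|_F\le m$.

**Lemma 1.** *A valid instance lies in $\mathcal A$. Moreover, if $\|W_d(i,:)\|\ge1$, then $m^4\ell_d(i)=(1\pm5/m)\|W_d(i,:)\|^2$.*

*Proof.* We have $\|R\|\le2$ and $\|R^{-1}\|\le2/\sigma$. Let $V$ be the inverse of the leading $d\times d$ block of $R$. Since $R$ is upper triangular,
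$$m^{-8}A_dV=\begin{pmatrix}m^{-2}W_d\\ I\\0\end{pmatrix}+E,\qquad\|E\|\le m^{-8}\sqrt{mn}/\sigma\le m^{-6}.$$
The singular values of this matrix lie in $[1-2/m,1+2/m]$, so (1) gives the claim about scores. Taking $d=n$ bounds the condition number of $A$ by $(3/2)(4/\sigma)\le\kappa$. The entries of $A$ are at most $2m^8+1$ in magnitude. ∎

**Lemma 2 (Reading a Sign from a Score).** *Let the instance be random, with $\mathbb E\|W\|_F^2\le3mn$. Suppose that $W_d(i,:)$ consists of a standard Gaussian vector $x\in\mathbb R^N$, a last entry $\sqrt N(1+\eta z)$ with $z\in\{\pm1\}$, and other entries whose squares sum to $NP$, where $\mathbb EP\le2$. Then*
$$\hat z:=\operatorname{sign}\big(m^4\hat\ell_d(i)/N-2-P-\eta^2\big),$$
*with $\operatorname{sign}(0)=1$, equals $z$ with probability at least $0.99$.*

*Proof.* Consider the event that the instance is valid, the estimate is accurate, $P\le1000$, and $|\|x\|^2/N-1|\le\eta$. By Markov's and Chebyshev's inequalities, it fails with probability at most
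$$3n/m+10^{-3}+2\cdot10^{-3}+2/(\eta^2N)<0.01.$$
On this event,
$$\|W_d(i,:)\|^2/N=2+P+\eta^2+2\eta z\pm\eta\le1006.$$
By Lemma 1, $m^4\hat\ell_d(i)/N$ differs from this quantity by at most $1006(\varepsilon+10/m)<\eta$. Hence $\hat z=z$. ∎

The *density* of a subset of $\{\pm1\}^u$ is its size divided by $2^u$.

**Lemma 3 (Gaussian Hiding).** *Let $z$ be uniform on $\{\pm1\}^u$, padded with zeros if necessary. Let $\xi$ be an independent Gaussian vector with any mean and covariance $\gamma^2I$, where $\gamma\ge1/2$. If $\mathcal L(y)\subseteq\{\pm1\}^u$ has density at most $\delta$ for every $y$, then*
$$\Pr\big(z\in\mathcal L(\xi+\alpha z)\big)\le e^{u/100}\sqrt\delta .$$

*Proof.* The likelihood ratio of $(z,\xi+\alpha z)$ with respect to $(z,\xi)$ has second moment $e^{\alpha^2u/\gamma^2}\le e^{u/50}$. Also $\Pr(z\in\mathcal L(\xi))\le\delta$. Apply the Cauchy–Schwarz inequality. ∎

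### A.3 Proof of Theorem 2 (Memory–Access Trade-off)

We first give a list-size bound, then define the hard distribution and analyze a single step.

**Lemma 4 (From a Random Subset to a Short List).** *Let $r\ge1$ be an integer, and let $\mathcal I\subseteq[u]$ contain each element independently with probability $1/r$. Fix any rule that assigns signs $(\hat z_i)_{i\in\mathcal I}$ to each set $\mathcal I$. For $\tau>0$, the set of $z'\in\{\pm1\}^u$ with*
$$\Pr_{\mathcal I}\Big(\sum_{i\in\mathcal I}\hat z_iz_i'\ge\frac u{2r}\Big)\ge\tau\tag{6}$$
*has density at most $\tau^{-r}e^{-u/20}$.*

*Proof.* Let $\delta$ be the density. Draw $z'$ uniformly, together with $r$ independent copies of $\mathcal I$. With probability at least $\delta\tau^r$, the event in (6) holds for every copy.

Summing over the copies then gives $\sum_ic_iz'_i\ge u/2$. Here the $c_i$ are independent of $z'$, and $|c_i|$ is at most the number $n_i$ of copies that contain $i$. The $n_i$ are independent $\mathrm{Bin}(r,1/r)$ variables, and
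$$\mathbb E\cosh(n_i/5)\le\tfrac12\big(\exp(e^{1/5}-1)+\exp(e^{-1/5}-1)\big)<1.042<e^{1/20}.$$
The exponential Markov inequality gives $\delta\tau^r\le e^{-u/10}e^{u/20}$. ∎

#### The hard distribution

Let $N=N_0$, $t=10^{-4}N$, and
$$G=\Big\lfloor\frac n{2N}\Big\rfloor,\quad r=\lfloor\eta^{-2}\rfloor,\quad q=\Big\lfloor\frac N{100}\Big\rfloor,\quad h=\Big\lfloor\min\Big\{\frac qr,\frac N{10^7w}\Big\}\Big\rfloor,\quad u=\Big\lfloor\frac{m-n}{Gh}\Big\rfloor .$$
Since $\eta^2N\ge10^4$ and $w\le c\nu$, we have $h\ge1$. Moreover,
$$hr\le q,\qquad u\ge\frac m{2Gh},\qquad\frac ur\ge\frac mn\ge C(n+B).\tag{7}$$

The matrix $X$ is block diagonal, with independent standard Gaussian blocks $X_1,\dots,X_G\in\mathbb R^{hu\times N}$, and any leftover rows are zero. We call the blocks *groups* and the $GN$ columns of $X$ *base columns*. The rows of each group are split into $h$ parts of size $u$.

There follow $hr$ rounds. Each round queries every group once, in a fresh uniformly random order. In round $k$, a query to group $g$ uses part number $k\bmod h$ of that group, denoted $U$. It draws, independently of one another and of $X$:

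- a unit vector $\phi\in\mathbb R^N$, uniform among those orthogonal to the directions of the earlier queries to $g$;
- a uniform sign vector $z\in\{\pm1\}^U$;
- a set $\mathcal I\subseteq U$ that contains each row independently with probability $1/r$.

The query appends $\phi$, placed in the coordinates of group $g$, to $\Phi$. It appends $\sqrt N(\mathbf 1_{\mathcal I}+\eta z)$, extended by zeros, to $Z$. The new column of $WR$ is thus supported on group $g$, where it equals
$$y+(\alpha/\eta)\mathbf 1_{\mathcal I},\qquad y:=X_g\phi+\alpha z.\tag{8}$$
After the last round, pad $\Phi$ and $Z$ with zero columns, and form $A$ by (5). The nonzero columns of $\Phi$ are orthonormal, so $\|\Phi\|\le1$.

For a query made in step $d$ and a row $i\in\mathcal I$, let $\hat z_i$ be the guess of Lemma 2. The algorithm *wins* step $d$ if
$$|J_d|\le t\quad\text{and}\quad\sum_{i\in\mathcal I}\hat z_iz_i\ge\frac u{2r}.$$

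**Lemma 5 (A Cheap Step Usually Fails).** *If step $d$ is among the first $\lceil G/2\rceil$ steps of its round, the algorithm wins it with probability at most $2/5$.*

*Proof.* Condition on the seed and on the groups, directions, signs and sets of all earlier queries. The law of $X$ is unchanged, and the state $M$ before step $d$ is a function of $X$. The group to be queried is uniform on a fixed set of at least $G/2$ *available* groups.

*Part 1: lists.* Fix a state value $\mu$, an available group $g$, a set $J\subseteq[d-1]$ and an advice string. Run the second part of step $d$ with these choices, on the true columns. By (8), the guesses are functions of $\mathcal I$, $\phi$, $y$ and the columns in $J$. Consider the set of $z'$ that satisfy (6) with $\tau=2^{-n-B}/10$.

For a set $\mathcal H$ of base columns, let $\mathcal L_{\mu,g,\mathcal H}$ be the union of these sets over all advice strings and all $J$ whose base columns lie in $\mathcal H$. This list grows with $\mathcal H$. It is determined by $\phi$, $y$, the columns of $X$ in $\mathcal H$, and the products $X_{g'}\phi'$ of the earlier queries. By Lemma 4 and (7), its density is at most
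$$2^{n+B}\,(10\cdot2^{n+B})^r\,e^{-u/20}\le e^{-u/25}.\tag{9}$$

Given $X$ and $g$, call a pair $(\phi,z)$ *exposed* if $z\in\mathcal L_{M,g,\mathcal H}$ for some $\mathcal H$ with $|\mathcal H|\le t$. The oracle has at most $2^{n+B}$ possible outputs. Hence, if the algorithm wins with probability at least $1/10$ over $\mathcal I$, one output accounts for probability at least $\tau$, and the pair is exposed.

Call an available group *easy* for $X$ if a random pair is exposed with probability at least $1/10$. If fewer than $G/20$ groups are easy, then the winning probability given $X$ is at most $3/10$. It remains to show that the probability of having at least $G/20$ easy groups is at most $1/10$.

*Part 2: one set of columns for many queries.* Define
$$p_g(\mu,\mathcal H)=\Pr_{\phi,z}(z\in\mathcal L_{\mu,g,\mathcal H}),$$
which is a function of $X$. Fix an $X$ with at least $G/20$ easy groups, and draw one independent pair for each easy group. With probability at least $10^{-G}$, all these pairs are exposed. In that case a single set of at most $tG$ base columns puts every $z$ in its list.

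There are at most $(eN/t)^{tG}$ such sets. So one of them, $\mathcal H$, satisfies
$$\prod_{g\text{ easy}}p_g(M,\mathcal H)\ge10^{-G}(eN/t)^{-tG}\ge e^{-NG/320},$$
where we used $N\ge10^4$. At most $G/80$ easy groups have $p_g(M,\mathcal H)<e^{-N/4}$. At most $G/100$ groups have more than $N/100$ base columns in $\mathcal H$. Therefore there is a set $\mathcal G$ of at least $G/40$ available groups, each with at most $N/100$ base columns in $\mathcal H$, such that, for $\mu=M$,
$$p_g(\mu,\mathcal H)\ge e^{-N/4}\quad\text{for all }g\in\mathcal G.\tag{10}$$

*Part 3: a fixed state rarely serves so many queries.* Fix a triple $(\mu,\mathcal H,\mathcal G)$ with these size properties, and let $\beta$ be the probability over $X$ that (10) holds. For each $g\in\mathcal G$, draw $q$ independent copies of $(\phi,z)$, and order all the copies.

For a copy in group $g$, let $\mathcal E\subseteq\mathbb R^N$ be the span of the coordinate vectors of the columns of $\mathcal H$ in that group, the directions of the earlier queries to $g$, and the directions of the earlier copies for $g$. Then $\dim\mathcal E\le3N/100$. Call the copy *good* if
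$$\operatorname{dist}(\phi,\mathcal E)\ge1/2\quad\text{and}\quad z\in\mathcal L_{\mu,g,\mathcal H}.$$
We bound the probability that all copies are good from both sides.

Write $\phi$ as a normalized Gaussian vector in its permitted subspace, which contains $\mathcal E^\perp$. For some $a\le0.03N$ and $b\ge0.97N$, and independent chi-squared variables,
$$\Pr\big(\operatorname{dist}(\phi,\mathcal E)<\tfrac12\big)=\Pr(\chi_a^2>3\chi_b^2)\le\mathbb E\,e^{(\chi_a^2-3\chi_b^2)/4}=2^{a/2}(2/5)^{b/2}\le e^{-N/3}.$$
Thus, if $X$ satisfies (10), each copy is good with probability at least $e^{-N/4}-e^{-N/3}\ge e^{-N/3}$, whatever the earlier copies are. So all copies are good with probability at least $\beta e^{-q|\mathcal G|N/3}$.

For the upper bound, condition on the directions of all copies, and assume that they meet the distance requirement. Reveal the columns of $X$ in $\mathcal H$ and the products of the earlier queries. Then reveal the pairs $(X_g\phi,z)$ of the copies one at a time.

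Just before a copy is revealed, $X_g$ is known only through its action on $\mathcal E$. Hence $X_g\phi$ is conditionally Gaussian with covariance $\operatorname{dist}(\phi,\mathcal E)^2I$, the vector $z$ is uniform and independent of it, and the list is a function of $y$ alone. By Lemma 3 and (9), the copy is good with conditional probability at most $e^{-u/100}$.

Comparing the two bounds, and using (7), $q\ge N/200$ and $h\le N/(10^7w)$, we obtain
$$\beta\le\exp\Big(-q|\mathcal G|\Big(\frac u{100}-\frac N3\Big)\Big)\le\exp\Big(-\frac{q|\mathcal G|u}{200}\Big)\le\exp\Big(-\frac{Nm}{3.2\cdot10^6\,h}\Big)\le e^{-3mw}.$$
There are at most $2^{mw+2n}$ triples, and $2^{mw+2n}e^{-3mw}\le1/10$. ∎

#### Proof of Theorem 2

Each row belongs to $U$ in at most $r$ queries. Each of these contributes $N(1/r+\eta^2)\le2N/r$ to the expected squared norm of that row of $W$. So Lemma 2 applies conditionally on the queried group and on $i\in\mathcal I$. The expected number of wrong guesses in a query is therefore at most $u/(100r)$.

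With probability at least $0.95$, at most $u/(5r)$ guesses are wrong. By (7), $|\mathcal I|\ge0.9u/r$ with probability at least $0.99$. The instance is valid with probability at least $0.99$. Hence, with probability at least $0.9$, the instance is valid and $\sum_{i\in\mathcal I}\hat z_iz_i\ge u/(2r)$.

For each step covered by Lemma 5, it follows that $\Pr(\text{valid and }|J_d|>t)\ge1/2$. There are at least $hrG/2$ such steps, and valid instances lie in $\mathcal A$. Since $GN\ge n/4$,
$$\bar s\ge\frac{hrGt}{4n}=\Omega(hr)=\Omega\big(N\min\{1,r/w\}\big).$$
Finally, $N=\Theta(\nu)$, $r=\Omega(\min\{\varepsilon^{-2},n\})$ and $w\le n$. These give $\bar s=\Omega(\nu/(1+\varepsilon^2w))$. ∎

### A.4 Proof of Theorem 3 (Entrywise Access)

Let $k=\lceil100w\rceil$, $L=2\lfloor N_0/(2k)\rfloor$ and $N=kL$. Since $w\le c\nu$, we have $N\in[N_0/2,N_0]$. Let $X\in\mathbb R^{(m-n)\times N}$ be standard Gaussian. Split its columns into $k$ sets of size $L$, and let $\phi_j$ be the normalized indicator vector of set $j$.

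Instance $j$ is (5), where the first column of $\Phi$ is $\phi_j$, the first column of $Z$ is $\sqrt N(\mathbf 1+\eta z_j)$, and their other columns are zero. The $z_j$ are independent uniform sign vectors. Run the first $N$ steps, which are common to all instances, and then run step $N+1$ for every $j$.

A *box* consists of the entries of one row of $X$ in one column set. There are $K=k(m-n)\ge50mw$ boxes. Each carries one sign, which we guess by Lemma 2. A box is *opened* if more than $L/2$ of its entries are read in the $k$ runs together.

Suppose that, on every input in $\mathcal A$, every step reads at most $(m-n)L/2000$ entries in expectation. All $k$ instances are valid whenever $\|X\|_F^2+4mN\le m^2$, which has probability at least $0.99$. By Markov's inequality, with probability at least $3/4$,
$$\text{at most }K/100\text{ boxes are opened and at least }0.9K\text{ guesses are right.}\tag{11}$$

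Now fix the seed and replace the state by a fixed value. Given the signs and the box sums, the entries within each box are exchangeable. The joint law of the signs and the runs is therefore unchanged if the $p$-th new entry requested from a box is answered by the $p$-th entry of that box. Make this change.

Fix a set $\mathcal O$ of at most $K/100$ boxes. On the event that the opened boxes are exactly $\mathcal O$, the guesses agree with a function of the new columns, the boxes in $\mathcal O$, and the first halves of the other boxes. Condition on these first halves and on the boxes in $\mathcal O$ with their signs. The remaining $u\ge0.99K$ signs are then observed only through $\alpha z$ plus independent Gaussian noise of variance $1/2$.

Event (11) requires at least $0.89u$ of these signs to be guessed correctly. By Hoeffding's inequality, the sign vectors that agree this well with a given guess have density at most $e^{-0.3u}$. So Lemma 3 bounds the probability by $e^{-0.14u}\le e^{-0.13K}$.

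There are at most $(100e)^{K/100}\le e^{0.06K}$ sets $\mathcal O$ and $2^{mw}\le e^{0.02K}$ states. Thus (11) has probability at most $e^{-0.05K}<3/4$, a contradiction. Since $L=\Omega(\nu/w)$, the theorem follows. ∎

### A.5 Proof of Theorem 4 (Upper Bound for Small Memory)

If $\kappa^2/\varepsilon^2\ge n$, re-read every column in every step. Otherwise $\kappa^2\le n$ and $\varepsilon^{-2}\le n$, and we use Algorithm 1.

*Scheduling.* A block of length $L$ that ends at $e$ finishes in step $e+L-1$. So each level has at most one active block, and a step reads $O(k_0\kappa^2\log n)=O(\nu\log^2n)$ columns.

After step $d$, the finished blocks of level $j$ cover $(0,e_j]$, where
$$e_j=2^j\max\{0,\lfloor(d+1)/2^j\rfloor-1\}.$$
Here $e_0=d$ and $e_j-e_{j+1}\in\{0,2^j,2^{j+1}\}$. The intervals $(e_{j+1},e_j]$ give the partition in Step 4.

*Accuracy.* Condition on the embedding event behind (2). Fix a row $i$ and a block $P$ that ends at $e\le d$, and put $\Delta_P=\sum_{j\in P}(A(i,:)v_j)^2$. The vector $f$ of a trial is supported on $[e]$ and has $\|\Pi Af\|^2=|P|$. Hence $\|f\|^2\le4|P|/\sigma_{\min}(A_e)^2$.

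The condition number of $A_e$ is at most $\kappa$. By (1) and (3), given $f$, the variables $Y(i)$ and $Y'(i)$ are independent, with mean $x=A(i,:)f$ and variance at most $\ell_e(i)\le\ell_d(i)$. The random signs give $\mathbb Ex^2=\Delta_P$ and $\mathbb Ex^4\le3\Delta_P^2$. Therefore
$$\mathbb E[Y(i)Y'(i)]=\Delta_P,\qquad\mathbb E[(Y(i)Y'(i))^2]\le\mathbb E(x^2+\ell_d(i))^2\le6\Delta_P^2+2\ell_d(i)^2.$$
The output thus has mean $\tilde\ell_d(i)$ and variance $O(\ell_d(i)^2\log n/k_0)$. By Chebyshev's inequality, it is within $\varepsilon\ell_d(i)/2$ of its mean with probability at least $0.95$.

*Memory.* The integer matrix $\Pi A$ has $O(n^3/\varepsilon^2)=O(m)$ entries of $O(\log m)$ bits. Together with the seed, it determines all the vectors $v_j$ and $f$. Each level stores two finished estimates and three running sums, so the algorithm keeps $O(\log n)$ further vectors.

There are $m^{O(1)}$ sampled terms $A(i,j)f(j)/p_j$, each with second moment at most $4\kappa^2n$. With probability at least $0.99$, all stored numbers are therefore bounded by $m^{O(1)}$, and we cap them at that bound. Rounding them to a sufficiently fine grid of spacing $m^{-O(1)}$ changes each output by at most $m^{-30}$. This is negligible, because nonzero scores are at least $m^{-22}$ and zero rows receive exactly zero. The state has $O(m\log^2m)$ bits, and the total failure probability is below $1/10$. ∎

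### A.6 Proof of Theorem 5 (Upper Bound for Larger Memory)

If $\varepsilon^{-2}>n$, re-reading every column meets the bound. Otherwise use Algorithm 2, storing $\tilde\ell_{d_0}$ to within $m^{-30}$. The sketch $FDA$ has $kn$ integer entries of $O(\log m)$ bits, and the rest of the state takes $O(m\log m)$ bits. For suitable constants, the state fits into $mw$ bits and $k\ge m/n$.

Condition on (2). By Chernoff's bound and a union bound over all pairs $(d_0,d)$, the row sample has the following property with probability at least $0.99$:
$$\Psi\ge\theta k/2\ \text{ whenever a restart is triggered},\qquad\Psi\le2\theta k\ \text{ otherwise}.$$
Condition on such a sample. The restart times are now fixed and independent of the sketches $F$.

*Accuracy.* Consider a step without a restart and a nonzero row $i$. For each row $i'$, let $x_{i'}=D_{i'}(A(i',:)v_j)_{d_0<j\le d}$, so that $\|x_{i'}\|^2\le4g_{i'}$. Up to sign, the bucket of row $i$ supplies the vector $x_i+\xi$, where $\xi$ is the signed sum of the other $x_{i'}$ in that bucket.

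At most $\Psi$ rows have $g_{i'}>\varepsilon^2$, so one of them collides with $i$ with probability at most $\Psi/k$. The contribution of the remaining rows has expected squared norm at most $4\varepsilon^2\Psi/k$. Hence
$$\Pr(\|\xi\|>\varepsilon/10)\le401\Psi/k<0.01.$$
Outside this event, the triangle inequality gives
$$\Big|\hat\ell_d(i)^{1/2}-\tilde\ell_d(i)^{1/2}\Big|\le\frac{\|\xi\|}{D_i}\le\frac\varepsilon{10}\big(\tilde\ell_{d_0}(i)+\lambda\big)^{1/2}\le0.15\,\varepsilon\,\ell_d(i)^{1/2}.$$
With (2), the relative error is at most $\varepsilon/2$ before the negligible rounding error.

*Cost.* The potential $\sum_i\log(\tilde\ell_d(i)+\lambda)$ is nondecreasing in $d$, and its total increase is $O(m\log m)$. Between consecutive restarts it increases by
$$\sum_i\log(1+g_i)\ge\varepsilon^2\Psi/2\ge\varepsilon^2\theta k/4.$$
So there are $O(m\log m/(\varepsilon^2k))=O(n\log^2m/(\varepsilon^2w))$ restarts. We forbid further restarts once this bound is reached, which changes nothing on the events above. Each restart re-reads at most $n$ columns, so $\bar s$ is at most the number of restarts. ∎
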